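# RANDOM SEARCH WITH A STABLE SAMPLING DISTRIBUTION: LOCAL MINIMA AND FIXED POINTS IN R^d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random binary search samples a local minimum of a function of one variable, and its distribution moves only slightly when the function is altered on a short interval. We show that such a distribution exists in every dimension, for every locally defined search problem on a compact set which always has a solution. Altering the instance inside a ball of radius $r$ moves the distribution by at most $Cr$ in the earth mover's distance, where $C$ depends only on the dimension. This covers local minima of continuous functions (together with their limit points), Brouwer fixed points, and Sperner's lemma. For $d\ge2$ the same distribution gives every round valley a probability at least proportional to its volume. The general construction is not claimed to be efficient. For local minima on any finite connected graph we give a simple algorithm with the constant 2, and a formula for its sampling distribution. On grids of fixed dimension $d\ge3$, its expected number of function evaluations is of the best possible order among stable algorithms.

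## 1. Introduction

A function with many local minima leaves a local search with a choice, and a randomizing search makes this choice according to some probability distribution. This sampling distribution determines how often the search must be repeated before it meets the global minimum. It is also the unknown behind the stopping rules for multistart methods [3, 16]. Beyond one dimension it is not clear even which properties one may demand of it.

In one dimension there is a complete description for random binary search, which cuts the current interval at a uniform point and keeps the downhill side. Let $f$ have local minima $x_1<\dots<x_n$ in $[0,1]$, separated by maxima $y_2,\dots,y_n$. Zemel [18, Theorem 3(i) and formulas (10), (11)] found that $x_i$ is sampled with probability

$$p_i=\prod_{k=2}^n(x_i-y_k)\Big/\prod_{k\ne i}(x_i-x_k).\tag{1}$$

The same distribution appears in Kerov's continuous version [11] of the hook walk [9]. Zemel also showed that a minimum whose valley extends a distance $\Delta$ to both sides has probability at least $4\Delta^2$.

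Formula (1) has another consequence. Let $L_f$ be the set on which $f$ decreases. The mean of (1) is $\sum x_i-\sum y_k=|L_f|$. If $L_f$ is enlarged, and the same cuts are used until the two searches part, the outcome can only move to the right. Comparing $L_f$ and $L_g$ with their union gives

$$W(P_f,P_g)\le |L_f\,\triangle\,L_g|,\tag{2}$$

where $P_f$ is the sampling distribution and $W$ is the earth mover's distance. A small local change may create or destroy minima, but it hardly moves the distribution. We call such a distribution *stable*.

The usual methods are not stable. With descent from a uniform starting point, a tiny dam in the middle of a slope captures half of the probability. No deterministic rule is stable either. To see this, move the peak of a single-peaked function from one end of $[0,1]$ to the other by small local changes. The only local minima are end points, so at some step the choice must jump.

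The proof of (2) depends entirely on the order of the line. Our main result is that stability depends neither on the line nor on optimization. It suffices that the instances and the solutions be defined by local conditions on a compact subset of $R^d$, and that every instance have a solution. There are then distributions $P_f$ on the closed solution sets with

$$W(P_f,P_g)\le C\sum_i r_i$$

whenever $f$ and $g$ agree outside finitely many balls of radii $r_i$. The constant depends only on $d$, and no smoothness, nondegeneracy or bound on the number of solutions is needed. For minimization over a cube with $d\geq2$, the same distribution gives probability at least $c\Delta^d$ to a minimum from which $f$ increases radially up to distance $\Delta$. Both bounds have the best possible order. For Sperner's lemma on a grid, changing one label moves the random solution by a bounded number of cells, however large the grid is.

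This is an existence theorem, and the procedure behind it uses quantities which may be hard to compute. For local minima on a finite connected graph we give a second, very simple algorithm. Changing $k$ function values moves its distribution by at most $2k$, whatever the graph. On a grid of side $n$ and fixed dimension $d\ge3$ it uses $O(n^{d-1})$ expected evaluations, and we show that stability requires this order.

We know of no earlier bound of this kind beyond one dimension. Allen [2] and Mas-Colell and Nachbar [14] obtained continuous random selections of equilibria for generic classes of economies, without a modulus of continuity. The sensitivity of algorithms in the earth mover's distance is studied in [7, 12, 17], mainly for approximate solutions of combinatorial problems. A constant bound for maximal independent sets is given in [4], and a procedure related to random binary search is used in [8] to restore monotonicity. We also borrow several devices. Our function $\rho$ resembles the distance to instability used in private data analysis [5]. Random radii and sums which telescope over scales are familiar from [6, 13]. Moving with probability inverse to distance recalls the harmonic rule of [15], and stability is deduced from nonexpansive steps in [10].

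Section 2 sets out the assumptions and the general procedure. Section 3 contains the central estimate and section 4 the main theorem, whose consequences are drawn in section 5. Section 6 treats graphs, and section 7 the cost of an iteration on a grid.

## 2. Notations and Preliminaries

Let $d\ge2$ and let $X$ be a nonempty compact subset of $[0,1]^d$. (A subset of the line is treated as a subset of the plane.) We write $B(x,r)$ for the closed Euclidean ball, and $C,c$ for positive constants which depend only on $d$. The distance $W(P,Q)$ is the least value of $E|x-y|$ over all couplings of $P$ and $Q$. By Kantorovich–Rubinstein duality it is also the supremum of $\int\phi\,dP-\int\phi\,dQ$ over 1-Lipschitz functions $\phi$.

A *search problem* consists of a family of functions on $X$, with values in any set, called *instances*, and a closed set $S(f)\subseteq X$ of *solutions* for each instance $f$. Two functions *agree near* $x$ if they coincide on a neighborhood of $x$ in $X$. We assume:

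**(A1)** A function which agrees near each point of $X$ with some instance is itself an instance.

**(A2)** If two instances agree near $x$, then $x$ is a solution of both or of neither.

**(A3)** Every instance has a solution.

In the basic example the instances are the continuous real functions, and $S(f)$ is the closure of the set of local minima.

For a compact set $A$, let $\ell(A)$ be the infimum of $\sum\operatorname{diam}O_i$ over finite covers of $A$ by open subsets of $R^d$. This is the one dimensional Hausdorff content. Merging two sets which intersect does not increase the sum, so the $O_i$ may be taken disjoint. Let $D(f,g)$ be the closure of $\{f\ne g\}$, and put

$$\delta(f,g)=\ell(D(f,g)).$$

Clearly $\delta$ satisfies the triangle inequality. For $U\subseteq R^d$, the cost of clearing $U$ of solutions is

$$\rho_f(U)=\inf\{\delta(f,h): h\text{ is an instance and } S(h)\cap U=\emptyset\},$$

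where the infimum of the empty set is $\infty$.

**Lemma 1.** Let $O_1,\dots,O_q$ be disjoint open sets, and let $f,h_1,\dots,h_q$ be instances such that each $K_i=D(f,h_i)\cap O_i$ is compact. Let $h$ equal $h_i$ on $X\cap O_i$ and $f$ elsewhere. Then $h$ is an instance, and $D(f,h)\subseteq\bigcup K_i$.

**Proof.** The function $h$ agrees with $h_i$ near each point of $X\cap O_i$, and it equals $f$ off the closed set $\bigcup K_i$. Apply (A1). □

We say that $h_i$ has been *patched into $f$ on $O_i$*. The set $K_i$ is compact whenever $O_i$ belongs to a disjoint open cover of $D(f,h_i)$.

**Lemma 2.**

(i) $\rho_f$ is monotone and $\rho_f(X)=\infty$. If $\rho_f(U)>0$, then $U$ contains a solution of $f$.

(ii) $\rho_f(U)\le\rho_g(U)+\delta(f,g)$.

(iii) If $U$ is at distance at least $t$ from $D(f,g)$, then $\min(t,\rho_f(U))=\min(t,\rho_g(U))$.

(iv) If $U$ is covered by finitely many balls $B(y_i,t_i)$ with $t_i\ge t$, then

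$$\sum_i\rho_f(B(y_i,2t_i))\ge\min(t,\rho_f(U)).$$

**Proof.** Parts (i) and (ii) follow from the definition, (A3) and the triangle inequality.

For (iii), suppose that $h$ has no solution in $U$ and that $D(f,h)$ has a disjoint open cover of total diameter $\sigma<t$. The members which meet $U$ miss $D(f,g)$, so we can patch $h$ into $g$ on them. The result agrees with $h$ near every point of $U\cap X$, and hence $\rho_g(U)\le\sigma$. The same holds with $f$ and $g$ exchanged.

For (iv), suppose that the sum is less than some $\sigma\le t$. Choose instances $h_i$ with no solution in $B(y_i,2t_i)$, and covers of the sets $D(f,h_i)$ whose diameters add up to less than $\sigma$. Merge these covers into one disjoint family. A member $O$ which meets $U$ meets some $B(y_i,t_i)$, and so lies in $B(y_i,2t_i)$. On each such $O$ patch the corresponding $h_i$ into $f$. The result has no solution in these members. Any other point of $U\cap X$ lies in no member of the family. Near such a point the result agrees with $f$, hence with every $h_i$, so the point is not a solution. Thus $\rho_f(U)<\sigma$. □

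Part (iv) replaces the fact that one side of a cut must contain a minimum. If a region is expensive to clear, then so are its small pieces taken together.

We now describe the search. Put

$$m=37^d,\qquad\Lambda=4m,\qquad M=(35\Lambda)^d,\qquad r_k=\sqrt d\,\Lambda^{-k}.$$

For each level $k\ge0$ fix a maximal set $N_k\subset R^d$ of points more than $r_k$ apart. Every point of $R^d$ is within $r_k$ of $N_k$, and a ball of radius $br_k$ contains at most $(2b+1)^d$ points of $N_k$. Draw independent radii $R_k$, uniform on $[2r_k,3r_k]$, and give $y\in N_k$ the *weight*

$$w_k(y)=\min\big(1,\ \rho_f(B(y,R_k))/r_k\big).$$

A *step* from $x\in N_k$ begins with the toss of a fair coin, which selects a set $\Gamma$ of *candidates*. This is either the short range $N_{k+1}\cap B(x,6r_k)$ or the long range $N_{k+1}\cap B(x,17r_k)$. Both have at most $M$ points. Let $Z=\sum_{y\in\Gamma}w_{k+1}(y)$, and move to $y\in\Gamma$ with probability $w_{k+1}(y)/Z$. If $Z=0$, choose uniformly from $\Gamma$.

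A *run* is an infinite sequence of steps $x_i,x_{i+1},\dots$. It converges to a point $\bar x$ with $|\bar x-x_k|\le18r_k$. The balls of radius $r_{k+1}$ about the candidates cover $B(x,R_k)$, so Lemma 2(iv) gives

$$Z\ge\min(1,\Lambda w_k(x)).\tag{3}$$

A run which starts at a point of positive weight therefore visits only such points. By Lemma 2(i), its limit is a solution.

An *iteration* is a run from a random start. Draw $u$ uniformly from $[0,1]^d$ and $\theta$ uniformly from $(0,1)$, independently of each other and of the radii. Put

$$a_i(u)=\min\big(1,\ \rho_f(B(u,r_i))/r_i\big),\qquad i^*=\sup\{i:a_i(u)>\theta\}.$$

Here $a_0(u)=1$. Each $a_i$ is upper semicontinuous, hence measurable, because solution sets are closed. If $i^*=\infty$, then $u$ is a solution and we return it. Otherwise we start a run at the point of $N_{i^*}$ nearest to $u$, breaking ties in a fixed order, and return its limit. The starting weight is at least $a_{i^*}(u)>0$, whatever the radii are.

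We denote the distribution of the returned point by $P_f$. Note that it depends on $f$ only through $\rho_f$.

## 3. Analysis

We first compare two runs with the same start.

**Theorem 1.** Suppose that $\varepsilon>0$, $D(f,g)\subseteq B(z,\varepsilon)$ and $\delta(f,g)\le\varepsilon$. Let $Q_f$ and $Q_g$ be the distributions of the limits of the runs for $f$ and $g$ from a common point, whose weight for $f$ is at least $a>0$ for all values of the radii. Then

$$a\,W(Q_f,Q_g)\le C\varepsilon.$$

At level $k$ the weights change by at most $\varepsilon/r_k$, and a different step can displace the outcome by about $r_k$. This suggests a cost of order $\varepsilon$ for each level, or $\varepsilon\log(1/\varepsilon)$ in all. To remove the logarithm we charge the cost of a level to the chance that the run leaves the vicinity of $z$ at about that level. A run can leave only once.

**Proof.** Renumber the levels so that the runs start at level 0, and put $r_{-1}=\Lambda r_0$. Primes will denote quantities belonging to $g$. If $\varepsilon>r_3$ the claim is trivial, since both limits lie within $18r_0$ of the start. Otherwise let $K\ge0$ be the largest integer with $r_{K+3}\ge\varepsilon$. Then $r_K<\Lambda^4\varepsilon$, so it suffices to prove

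$$a\,|E\phi(x_K)-E\phi(x'_K)|\le C\varepsilon$$

for every 1-Lipschitz $\phi$ with $\phi(z)=0$. We use the same radii in both runs and hold them fixed until Step 5.

Define the inner points and the vicinity at level $k$ by

$$I_k=N_k\cap B(z,5r_k),\qquad V_k=N_k\cap B(z,18r_k).$$

Both have at most $m$ points. By Lemma 2(ii) and (iii), for $k\le K$,

$$|w_k-w'_k|\le\varepsilon/r_k,\qquad w_k=w'_k\ \text{ off } I_k.\tag{4}$$

A point outside $V_k$ has no candidate in $V_{k+1}$, because $18r_k-17r_k\ge18r_{k+1}$.

*Step 1. A decreasing potential.* Put $\pi_k(x)=a\Pr[x_k=x]$ and $p_k=\pi_k(V_k)$. Then $1\ge p_0\ge p_1\ge\cdots$. Let $E_\Gamma$ denote the average over the two ranges, and put

$$J_k=\sum_{x\in V_k}\pi_k(x)\,E_\Gamma[1/Z].$$

Terms with $\pi_k(x)=0$ are omitted here and below. By (3), $J_0\le1$. For $y\in V_{k+1}$ we have $\pi_{k+1}(y)\le J_kw_{k+1}(y)$. For a step from $y$, (3) gives $1/Z\le1+1/(\Lambda w_{k+1}(y))$. Hence $J_{k+1}\le p_{k+1}+mJ_k/\Lambda$.

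Define $\Phi_{-1}=2$ and $\Phi_k=p_k+\Phi_{k-1}/2$. Induction gives $\Phi_{k-1}\ge2p_k$, and for all $k\ge0$

$$J_k\le\Phi_k,\qquad\pi_k\le\Phi_{k-1}w_k\ \text{ on }V_k,\qquad\Phi_{k-1}/2\le\Phi_k\le\Phi_{k-1}.\tag{5}$$

*Step 2. The charges.* Call level $j$ *firm* if $j\le K$ and $\rho_f(B(z,r_j))\ge r_{j+2}$. At a firm level we also have $\rho_g(B(z,r_j))\ge r_{j+2}/2$. For $0\le k\le K$ put

$$A_k=\{v:r_{k+1}\le|v-z|\le r_{k-1}\},\qquad\beta_k=\min\big(1,\rho_f(A_k)/r_{k+1}\big).$$

Let $e_k=\beta_k$ if level $k+1$ is firm, and $e_k=1$ otherwise. In particular $e_K=1$. Finally put

$$s_k=\sum_{j=k}^Ke_j\Lambda^{k-j}.$$

None of these numbers depends on the radii. We claim that

$$\sum_{k=0}^Ks_k\Phi_k\le C.\tag{6}$$

Since $\Phi_k\le2^{j-k}\Phi_j$ for $j\ge k$, it is enough to bound $\sum e_k\Phi_k$. The terms $k=0$ and $k=K$ are at most 2 each.

Suppose that $k<K$ and that level $k+1$ is not firm. For $y\in V_{k+2}$ the ball $B(y,R_{k+2})$ lies in $B(z,r_{k+1})$, so $w_{k+2}(y)\le1/\Lambda$. By (5), $p_{k+2}\le\Phi_{k+1}/4$, and therefore

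$$\Phi_{k+1}-\Phi_{k+2}\ge\Phi_{k+1}/4\ge\Phi_k/8.$$

These values of $k$ contribute at most 16 in all.

It remains to bound $\sum_{k=1}^K\beta_k\Phi_k$. For $j\ge1$ let

$$H_j=\{y\in N_j:8r_j<|y-z|\le10r_{j-1}\},\qquad\eta_j=\sum_{y\in H_j}w_j(y)\le M.$$

Every $v\in A_k$ satisfies $9r_j<|v-z|\le9r_{j-1}$ for some $j\in\{k,k+1,k+2\}$, and then $v$ is within $r_j$ of $H_j$. Lemma 2(iv), with $t=r_{k+2}$, yields

$$\eta_k+\eta_{k+1}+\eta_{k+2}\ge\beta_k/\Lambda^2.\tag{7}$$

Consider a run at $x\in V_{j-1}$. If $|x-z|>7r_{j-1}$, the short range misses $V_j$, so the run leaves with probability at least $1/2$. Otherwise the long range contains $H_j$, and the run enters $H_j$ with probability at least $\eta_j/(2M)$. From there the short range misses $V_{j+1}$. In both cases the run is outside $V_{j+1}$ two steps later with probability at least $\eta_j/(4M)$. Thus $\eta_jp_{j-1}\le4M(p_{j-1}-p_{j+1})$. Since $\Phi_{j-1}=2p_j+2(\Phi_{j-1}-\Phi_j)$, we obtain

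$$\eta_j\Phi_{j-1}\le8M(p_{j-1}-p_{j+1})+2M(\Phi_{j-1}-\Phi_j).$$

The right side telescopes. Moreover $\Phi_k\le2\Phi_{j-1}$ for $j\le k+2$. Together with (7), this proves (6).

*Step 3. The effect of one step on the outcome.* Put

$$\psi_k(x)=E[\phi(x'_K)\mid x'_k=x],\qquad\mu_k=\max_{x\in I_k}|\psi_k(x)|.$$

We always have $|\psi_k(x)|\le|x-z|+18r_k$.

Let $k<K$, let $x\in V_k$, and let $\Gamma$ be either of its ranges. Then $|\psi_{k+1}|\le36r_k$ on $\Gamma$. For $y\in\Gamma\setminus I_{k+1}$ the ball $B(y,R_{k+1})$ lies in $A_k$, so $w'_{k+1}(y)=w_{k+1}(y)\le\beta_k$. Let $\bar\psi$ be the mean of $\psi_{k+1}$ when a point of $\Gamma$ is chosen by the rule for $g$. It follows that

$$|\bar\psi|\le\mu_{k+1}+36Mr_k\min(1,\beta_k/Z').\tag{8}$$

A quotient with denominator zero is read as $\infty$.

Now suppose that level $k+1$ is firm and $x\in I_k$. The point $y$ of $N_{k+1}$ nearest to $z$ is in both ranges, and $B(y,R_{k+1})$ contains $B(z,r_{k+1})$. Hence

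$$Z'\ge1/(2\Lambda^2).\tag{9}$$

By (8) and (9), $\mu_k\le\mu_{k+1}+Ce_kr_k$, whether or not level $k+1$ is firm. Also $\mu_K\le5e_Kr_K$. Summing gives $\mu_{k+1}\le Cs_{k+1}r_{k+1}\le Cs_kr_k$.

*Step 4. Changing one level at a time.* For the fixed radii,

$$a\big(E\phi(x_K)-E\phi(x'_K)\big)=\sum_{k<K}T_k,$$

where

$$T_k=\sum_y\pi_{k+1}(y)\psi_{k+1}(y)-\sum_x\pi_k(x)\psi_k(x).$$

The sum of $w'_{k+1}(y)(\psi_{k+1}(y)-\bar\psi)$ over $\Gamma$ is zero, even when $Z'=0$. Therefore

$$T_k=\sum_x\pi_k(x)\,E_\Gamma\Big[\frac1Z\sum_{y\in\Gamma}\big(w_{k+1}(y)-w'_{k+1}(y)\big)\big(\psi_{k+1}(y)-\bar\psi\big)\Big].$$

Call $y$ *affected* if $w_{k+1}(y)\ne w'_{k+1}(y)$, and let $\chi$ be 1 if $\Gamma$ contains an affected point and 0 otherwise. Affected points lie in $I_{k+1}$, so only points $x\in V_k$ contribute. From (4), (5), (8) and the bound on $\mu_{k+1}$,

$$|T_k|\le C\varepsilon(s_k\Phi_k+Y_k),\qquad Y_k=\sum_{x\in V_k}\pi_k(x)\,E_\Gamma\Big[\frac{\chi}{Z}\min(1,\beta_k/Z')\Big].\tag{10}$$

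If level $k+1$ is not firm, then $Y_k\le J_k\le s_k\Phi_k$.

Suppose that it is firm. By (9), the points of $I_k$ contribute at most $C\beta_k\Phi_k\le Cs_k\Phi_k$ to $Y_k$. For $x\in V_k\setminus I_k$ the ball $B(x,R_k)$ lies in $A_k$, so $w_k(x)\le\beta_k$. Also $w_k(x)\le Z$ by (3). Hence (5) gives $\pi_k(x)/Z\le2\Phi_k\min(1,\beta_k/Z)$.

Let $\omega$ be the smallest of the weights $w_{k+1}(y)$ and $w'_{k+1}(y)$ of the affected points, with $\omega=1$ if there are none. When $\chi=1$, both $Z$ and $Z'$ are at least $\omega$. Thus

$$Y_k\le Cs_k\Phi_k+2m\,\Phi_k\min(1,\beta_k/\omega)^2.\tag{11}$$

*Step 5. Averaging over the radii.* Continue to assume that level $k+1$ is firm. Let $j$ be the largest index such that all of $k+1,\dots,j$ are firm. Then $e_j=1$, so $s_k\ge r_j/r_k$. For $r_j\le t\le r_{k+1}$, firmness shows that $\rho_f(B(z,t))$ and $\rho_g(B(z,t))$ are at least $t/(2\Lambda^3)$.

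Now take

$$t=\min\Big(r_{k+1},\ \min_{y\in I_{k+1}}\big|R_{k+1}-|y-z|\big|\Big).$$

Since $R_{k+1}$ is uniform on an interval of length $r_{k+1}$,

$$\Pr[t<\xi r_{k+1}]\le2m\xi\quad\text{for all }\xi>0.\tag{12}$$

Suppose that $t\ge r_j$. Let $y$ be affected, and put $U=B(y,R_{k+1})$. Either $U$ contains $B(z,t)$, or $U$ is at distance at least $t-\varepsilon\ge t/2$ from $D(f,g)$. In the second case $\rho_f(U)$ and $\rho_g(U)$ are both at least $t/2$, by Lemma 2(iii), because they are unequal. In either case both are at least $t/(2\Lambda^3)$. Hence $\omega\ge t/(2\Lambda^3r_{k+1})$.

By (12), for $b\ge0$,

$$E\min(1,br_{k+1}/t)^2=\int_0^1\Pr\big[t<br_{k+1}/\sqrt\lambda\big]\,d\lambda\le4mb.$$

Taking $b=2\Lambda^3\beta_k$, and using (12) once more, we find

$$E\min(1,\beta_k/\omega)^2\le\Pr[t<r_j]+8m\Lambda^3\beta_k\le Cs_k.$$

The number $\omega$ depends only on $R_{k+1}$, while $\Phi_k$ depends only on earlier radii. So (10) and (11) give $E|T_k|\le C\varepsilon s_kE\Phi_k$ for every $k<K$. Summing over $k$ and applying (6) completes the proof. □

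## 4. The Sampling Distribution

We can now prove the main result.

**Theorem 2.** For every search problem on a compact set $X\subseteq[0,1]^d$, $d\ge2$, which satisfies (A1)–(A3), the distributions $P_f$ have the following properties. The constants depend only on $d$.

(i) $P_f(S(f))=1$.

(ii) $W(P_f,P_g)\le C\,\delta(f,g)$ for all instances $f$ and $g$.

(iii) Let $s\in X$ and $0<\Delta\le1$. If $\rho_f(B(s,t))\ge t$ for $0<t\le\Delta$, then $P_f(B(s,\Delta))\ge c\Delta^d$.

**Proof.** Part (i) was shown in section 2.

For (ii), take a disjoint open cover $O_1,\dots,O_q$ of $D(f,g)$, each member of which meets $X$. Patch $g$ into $f$ on these sets one at a time. By the triangle inequality it suffices to treat one patch. We may thus assume that $D(f,g)\subseteq B(z,\varepsilon)$ and $\delta(f,g)\le\varepsilon$, with $z\in X$, and prove the bound $C\varepsilon$.

Use the same $u$ and $\theta$ for both instances, and put $t=|u-z|$. We show that, given $u$, the two distributions are within $C\varepsilon/t$. This is enough, since $E[1/|u-z|]\le C$ when $d\ge2$. For $t\le4\varepsilon$ the bound is trivial, so let $t>4\varepsilon$.

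If $r_i\le t/4$, then $a_i(u)=a'_i(u)$ by Lemma 2(iii). At the other levels these numbers differ by at most $\varepsilon/r_i$. The starting levels therefore differ with probability at most

$$\sum_{r_i>t/4}\varepsilon/r_i\le8\varepsilon/t,$$

and in that event the outcomes are at most $\sqrt d$ apart.

If both starting levels are infinite, the outcomes coincide. The probability that both equal a given finite $i$ is at most $a_i(u)$, so this event contributes at most $C\varepsilon$ by Theorem 1. It contributes nothing if $r_i\le t/40$. Indeed, the balls of all possible candidates then lie in $B(u,20r_i)$, and by Lemma 2(iii) their weights are the same for $f$ and $g$. Since $t\le\sqrt d$, there are at most $C/t$ remaining levels. This proves (ii).

For (iii), let $i$ be the first level with $20r_i\le\Delta$, so that $r_i\ge\Delta/(20\Lambda)$. With probability at least $c\Delta^d$ we have $|u-s|\le r_i/2$ and $\theta<1/2$. In that event $a_i(u)\ge1/2$, so $i^*\ge i$. The returned point is then within $19r_i$ of $u$, and hence in $B(s,\Delta)$. □

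A change of scale multiplies $W$ and $\delta$ by the same factor. Parts (i) and (ii) therefore extend, with the same constant, to every compact subset of $R^d$.

## 5. Minima, Labelings and Fixed Points

We begin with global optimization. Say that $s$ has a *valley of radius* $\Delta$ if $f$ is strictly increasing along every segment of length at most $\Delta$ which issues from $s$ and lies in the cube.

**Corollary 2.1.** Let $d\ge2$. To every continuous $f$ on $[0,1]^d$ one can assign a distribution $P_f$ on the closure of its set of local minima, so that $W(P_f,P_g)\le C\delta(f,g)$, and so that every point with a valley of radius $\Delta\le1$ has probability at least $c\Delta^d$.

**Proof.** Only the last claim needs an argument. Let $t\le\Delta$ and $\delta(f,h)<t$. The radii of the spheres about $s$ which meet $D(f,h)$ form a set of measure less than $t$. Choose radii $0<t_1<t_2\le t$ outside this set. On both spheres $h=f$. A minimizer of $h$ over $B(s,t_2)\cap X$ cannot lie on the outer sphere, since its radial projection on the inner sphere has a smaller value. It is therefore a local minimum of $h$. This shows that $\rho_f(B(s,t))\ge t$. Apply Theorem 2(iii) to $B(s,\Delta/2)$, in which $s$ is the only solution. □

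When $f$ has finitely many local minima, the outcome is one of them. Neither order of magnitude can be improved. A function can have $c\Delta^{-d}$ disjoint valleys of radius $\Delta$. Also, the unique minimum of $|x-s|$ can be moved a distance $\varepsilon$ by a homeomorphism supported in $B(s,2\varepsilon)$.

Next we consider discrete existence theorems.

**Corollary 2.2.** Let each vertex of the grid $\{0,\dots,n\}^d$ have a set of permitted labels. Let each unit cell be a solution or not according to the labels at its corners. If every permitted labeling has a solution, then one can choose a random solution cell so that changing $k$ labels moves the distribution of its center by at most $Ck$. The constant does not depend on $n$, the labels or the rule.

**Proof.** On $X=[0,n]^d$, represent a labeling by the function which lists at $x$ the labels of the vertices $v$ with $\|x-v\|_\infty<1$. Take the centers of the solution cells as solutions. If a function agrees locally with such functions, the label it gives to $v$ is locally constant on a connected set, hence constant. Thus (A1) holds, and (A2) and (A3) are clear. Changing one label changes the function only inside a cube of side 2. □

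This includes Sperner's lemma for the standard triangulation of the grid, where a solution is a cell containing a completely labeled simplex.

For fixed points we can also allow changes which are spread over the whole domain. For continuous maps $F,G$ of the closed unit ball $B\subset R^d$ into itself, let $E(F,G)$ be the set of all fixed points of the maps $(1-t)F+tG$, $0\le t\le1$.

**Corollary 2.3.** To every continuous $F:B\to B$ one can assign a distribution $P_F$ on its fixed points so that

$$W(P_F,P_G)\le C\,\ell(E(F,G)).$$

In words, the random fixed point moves by at most a constant times the length of the curves traced by the fixed points. This remains true when those curves fold back, so that no single fixed point can be followed continuously in $t$.

**Proof.** Let $X=2B$. The instances are the continuous vector fields $v$ on $X$ with $v(x)=-x$ on the boundary, and the solutions are their zeros. Brouwer's theorem gives (A3). Put $v_F(x)=F(x)-x$ on $B$, and $v_F(x)=(2-|x|)F(x/|x|)-x$ outside $B$. The zeros of $v_F$ are the fixed points of $F$. Define $P_F=P_{v_F}$.

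Cover the compact set $E=E(F,G)$ by finitely many open subsets of the interior of $X$, of total diameter $\sigma$. Let $\gamma:X\to[0,1]$ be continuous, equal to 1 near $E$, and compactly supported in their union. The field $h=v_F+\gamma(v_G-v_F)$ satisfies $\delta(v_F,h)\le\sigma$. It remains to show that $P_h=P_G$.

Off $E$ the segment from $h(x)$ to $v_G(x)$ avoids the origin. The unit vectors $a=h/|h|$ and $b=v_G/|v_G|$ are therefore defined there, and are not opposite. Put

$$A(x)=\frac{|v_G|}{|h|}\Big(\mathrm{Id}+\frac{(b-a)(a+b)^T}{1+a\cdot b}\Big)$$

off $E$, and $A=\mathrm{Id}$ on $E$. Then $A$ is continuous, it is the identity near $E$ and on the boundary, and $Ah=v_G$. The matrix in parentheses has determinant 1. So $v\mapsto Av$ is a bijection of the instances which preserves $S$ and $D$. Hence $\rho_h=\rho_{v_G}$, and $P_h=P_G$. □

The set $E(F,G)$ lies in $\{x:|F(x)-x|\le\|F-G\|_\infty\}$. Consequently $P_F$ is continuous in the uniform norm at every $F$ whose fixed point set has content zero. Some such condition is needed, since the identity is a uniform limit of maps whose only fixed point is any prescribed point.

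## 6. The Case of Graphs

For local minima on a graph there is an explicit algorithm, and the dimension disappears from the bound. Consider a connected graph on $N$ vertices, and write $|x,y|$ for the number of edges in a shortest path. We now measure $W$ in this distance. A local minimum is a vertex with no neighbor of smaller value.

Fix a starting vertex $v_0$, independently of $f$. List the vertices as $v_1,\dots,v_N$ from the highest value of $f$ to the lowest, breaking ties in a fixed order. The *sweep* starts at $v_0$ and calls $v_1,\dots,v_N$ in turn. When $v$ is called, the current point $x\ne v$ moves to $v$ with probability $1/|x,v|$. In the rest of the paper $P_f$ denotes the distribution of the final point.

**Theorem 3.**

(i) The sweep ends at a local minimum.

(ii) If $f$ and $g$ differ at $k$ vertices, then $W(P_f,P_g)\le2k$.

(iii) Put $c_{ij}=1-1/\max(1,|v_i,v_j|)$ and $q_0=1$. Then for $i=1,\dots,N$,

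$$P_f(v_i)=q_i\prod_{j>i}c_{ij},\qquad\text{where}\quad q_i=1-\sum_{h=0}^{i-1}q_h\prod_{h<j\le i}c_{hj}.\tag{13}$$

Given the distances, the whole distribution can be computed in $O(N^2)$ arithmetic operations.

**Proof.** If the sweep ends at $v_i$, it has been there since the $i$-th call. A lower neighbor would be called later and would attract it with probability one. This proves (i).

For (ii), we show that a call does not increase $W$. Let $v$ be called, and take two current points with $a=|x,v|\le b=|y,v|$. If $a=0$, the only possible move brings them together. Otherwise move both with probability $1/b$, and move $x$ alone with probability $1/a-1/b$. Since $b-a\le|x,y|$, the expected distance afterwards is

$$\Big(\frac1a-\frac1b\Big)b+\Big(1-\frac1a\Big)|x,y|=\frac{b-a}a+\Big(1-\frac1a\Big)|x,y|\le|x,y|.$$

Moreover, one call moves the current point an expected distance of at most 1. Deleting a call from any sequence therefore changes the final distribution by at most 1. The sequences for $f$ and $g$ become identical when the $k$ changed vertices are deleted from each.

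For (iii), let $q_i$ be the probability of being at $v_i$ just after the $i$-th call. A later call $j$ retains the fraction $c_{ij}$ of this mass. The initial mass at $v_0$ is kept as a separate term until that vertex is called. The total mass is one, which gives (13). Each call updates $O(N)$ numbers. □

**Remark.** The rule comes from (1). On the path $\{0,\dots,n\}$, start at 0 and call, from left to right, the vertices $v$ with $f(v)<f(v-1)$. Each call multiplies $E[1/(\zeta-x)]$ by $(\zeta-v+1)/(\zeta-v)$. The product telescopes along each descending stretch, and its residues are exactly the probabilities (1). The sweep keeps this rule and replaces the order of the line by the order of the values.

## 7. The Cost of an Iteration

The sweep appears to require every value of $f$. On a grid, most of them are never needed.

**Theorem 4.** Consider the grid $\{0,\dots,n\}^d$, with $d\ge2$ fixed and $n\ge2$.

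(i) An exact sample from $P_f$ can be drawn with an expected number of evaluations of $f$ which is $O(n^{d-1})$ for $d\ge3$ and $O(n\log n)$ for $d=2$.

(ii) Let $1\le\kappa\le n/4$. Suppose that an algorithm always returns a local minimum, and that changing one value of $f$ moves its distribution by at most $\kappa$. Then on some function it makes at least $c(n/\kappa)^{d-1}$ evaluations in expectation.

**Proof.** (i) Let $L=dn$ be the diameter. Draw independent uniform numbers $U_v\in(0,1)$, and say that $v$ *reaches* $x$ if $U_v|x,v|\le1$. We may let the sweep move to a called vertex exactly when that vertex reaches the current point.

Evaluate $f$ on $V=\{v:U_v\le1/L\}$, at expected cost $N/L$. If $V$ is empty, evaluate $f$ everywhere, which adds at most $Ne^{-N/L}\le L$ to the expectation. Otherwise the sweep passes through the lowest vertex $v^*$ of $V$, and we simulate it from there. At each point visited, evaluate all vertices which reach it, and move to the first of them still to be called. Stop if there is none.

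Let $T$ be the set of points visited from $v^*$ on, and let $\sigma$ be the distance traveled. Given $V$, the numbers $U_v$ with $v\notin V$ are independent, and such a vertex reaches a point at distance $r\ge1$ with probability at most $1/r$. The expected number of vertices listed after $v^*$ is at most $L$. Hence $E\sigma\le L$.

Fix a nonempty $V$ and a vertex $v\notin V$. Let $T_v$ be the set visited when the call of $v$ is omitted, which is independent of $U_v$. The vertex $v$ is evaluated only if it reaches a point of $T_v$, and this has probability at most $E[1/|v,T_v|]$. With probability at least $1/2$ we have $U_v>1/2$, and then either $T=T_v$ or $v\in T$. It follows that

$$E[1/|v,T_v|]\le2E[1/\max(1,|v,T|)].$$

The set $T$ is covered by at most $1+\sigma/r$ balls of radius $r$. So at most $C(r^d+\sigma r^{d-1})$ vertices lie within $r$ of $T$. Grouping the vertices by their distance from $T$, we bound the expected number of further evaluations by

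$$C\sum_r(r^{d-1}+Lr^{d-2}),$$

where $r$ runs over the powers of two up to $2L$. This proves (i).

(ii) Put $k=\lfloor n/(4\kappa)\rfloor$. Let $f_0(v)$ be the sum of the coordinates of $v$. Its only local minimum is the origin.

Draw $\xi_2,\dots,\xi_d$ independently and uniformly from $[0,1]$. Form a path through the points $(j,\lfloor j\xi_2\rfloor,\dots,\lfloor j\xi_d\rfloor)$, $j=0,\dots,n$, by raising at each stage the first coordinate and then the others as needed. A given vertex with first coordinate $j\ge1$ lies on this path with probability at most $(2/j)^{d-1}$.

Let $f_2$ equal $-i$ at the vertex $i$ steps along the path, and $f_0$ elsewhere. Its only local minimum is the end of the path, at distance at least $n$ from the origin. Obtain $f_1$ from $f_2$ by restoring the values of $f_0$ at steps $1,\dots,k$. By stability, the algorithm applied to $f_1$ returns the origin with probability at most $\kappa k/n\le1/4$.

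Applied to $f_0$, it always returns the origin. With the same random choices, the two executions coincide unless the one on $f_0$ evaluates a vertex where $f_1\ne f_0$. Such a vertex has first coordinate greater than $k/d$, so any fixed vertex is one with probability at most $(2d/k)^{d-1}$. The expected number of evaluations on $f_0$ is therefore at least $\frac34(k/(2d))^{d-1}$. □

Without the requirement of stability, Aldous's method [1] of descending from the best of a random sample needs only $O(n^{d/2})$ evaluations. Theorem 4 shows that for $d\ge3$ stability with a bounded constant raises this to order $n^{d-1}$.

Two questions remain open. The constant in Theorem 2 grows very quickly with $d$, and we do not know whether it can be made absolute, as it is in Theorem 3. We also do not know for which of the problems of section 5 a stable distribution can be sampled efficiently.

## References

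[1] Aldous, D. (1983), "Minimization Algorithms and Random Walk on the d-Cube," Annals of Probability 11, 403-413.

[2] Allen, B. (1985), "Continuous Random Selections from the Equilibrium Correspondence," CORE discussion paper.

[3] Boender, C. G. E. and A. H. G. Rinnooy Kan (1987), "Bayesian Stopping Rules for Multistart Global Optimization Methods," Mathematical Programming 37, 59-80.

[4] Censor-Hillel, K., E. Haramaty and Z. Karnin (2016), "Optimal Dynamic Distributed MIS," Proceedings of PODC.

[5] Dwork, C. and J. Lei (2009), "Differential Privacy and Robust Statistics," Proceedings of STOC.

[6] Fakcharoenphol, J., S. Rao and K. Talwar (2004), "A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics," Journal of Computer and System Sciences 69, 485-497.

[7] Fleming, N., M. Hopkins and Y. Yoshida (2026), "Sensitivity and Locality Lower Bounds via Low-Soundness Label Cover," arXiv:2604.02582.

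[8] Gergatsouli, E., B. Lucier and C. Tzamos (2020), "Black-box Methods for Restoring Monotonicity," arXiv:2003.09554.

[9] Greene, C., A. Nijenhuis and H. S. Wilf (1979), "A Probabilistic Proof of a Formula for the Number of Young Tableaux of a Given Shape," Advances in Mathematics 31, 104-109.

[10] Hardt, M., B. Recht and Y. Singer (2016), "Train Faster, Generalize Better: Stability of Stochastic Gradient Descent," Proceedings of ICML.

[11] Kerov, S. V. (1993), "Transition Probabilities for Continual Young Diagrams and the Markov Moment Problem," Functional Analysis and Its Applications 27, 104-117.

[12] Kumabe, S. and Y. Yoshida (2023), "Lipschitz Continuous Algorithms for Graph Problems," Proceedings of FOCS.

[13] Lee, J. R. and A. Naor (2005), "Extending Lipschitz Functions via Random Metric Partitions," Inventiones Mathematicae 160, 59-95.

[14] Mas-Colell, A. and J. H. Nachbar (1991), "On the Finiteness of the Number of Critical Equilibria, with an Application to Random Selections," Journal of Mathematical Economics 20, 397-409.

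[15] Raghavan, P. and M. Snir (1994), "Memory versus Randomization in On-line Algorithms," IBM Journal of Research and Development 38, 683-707.

[16] Rinnooy Kan, A. H. G. and G. T. Timmer (1987), "Stochastic Global Optimization Methods, Parts I and II," Mathematical Programming 39, 27-78.

[17] Varma, N. and Y. Yoshida (2021), "Average Sensitivity of Graph Algorithms," Proceedings of SODA.

[18] Zemel, E. (1984), "Random Binary Search: A Randomizing Algorithm for Global Optimization in R^1," Discussion Paper No. 619, Northwestern University.
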